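# A One-Square Proof of the Loss Bounds for Learning With Incremental Instances and Features

Claude

*Autonomous unpublished manuscript*

***Abstract*— In a blocky trapezoidal data stream, every round brings a block of instances and a new group of features. Gu, Qian, and Hou proposed the incremental instances and features (IIF) algorithm for such streams and bounded its cumulative loss against any fixed comparator. In this article, we prove their main theorem by expanding one square per classifier. The proof is a four-line display and needs no lemma, potential sequence, or general regret theorem. It keeps the original constants and covers every absolute norm and every kernel. The same display yields their second theorem, once a misprinted exponent is corrected. Examples show that the main bound is attained and justify our reading of its hypotheses.**

***Index Terms*— Absolute norms, blocky trapezoidal data streams, cumulative loss bounds, online multitask learning.**

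## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathbf z_{t,j}$ | Signed mean of feature group $j$ in block $t$ |
| $\mathbf w_{t,j}$, $\tilde{\mathbf w}_j$ | Learner and fixed comparator for group $j$ |
| $\boldsymbol\ell_t$, $\tilde{\boldsymbol\ell}_t$ | Their loss vectors in round $t$ |
| $\boldsymbol\tau_t$, $c_t$ | Step vector and its permitted radius |
| $R$ | Bound on the lengths of the mapped instances |
| $\rho$ | Remoteness of the dual norm |

## I. Introduction

A monitoring network that keeps acquiring sensors produces data that grow in both volume and dimension. When the readings are delivered in batches, the result is a blocky trapezoidal data stream. The IIF algorithm of Gu, Qian, and Hou [1] keeps one classifier for each feature group and couples their updates through a norm of their losses.

The main guarantee for IIF is the cumulative loss bound [1, Theorem 1]. Its proof follows the usual pattern in online learning: it tracks the distance to a comparator, estimates the change in each round, and telescopes. This takes a lemma and displays (20)–(32) of [1]. A second bound, for clipped steps, takes a further two-case argument.

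However, IIF never projects or shrinks its classifiers, so each one is just the sum of its past updates. If the negated comparator is put at the front of that sum and the sum is squared, the diagonal terms give the two error terms of the theorem and the cross terms give the regret. The theorem then says that a sum of squares is nonnegative.

Our contributions are the following.

1) We prove [1, Theorem 1] at full strength in one display, which uses the definitions of the classifier, the loss, and the step once each.
2) We read the corrected form of [1, Theorem 2] off the same display, without cases.
3) We show that the main bound is sharp, and that the places where our statements depart from the printed wording are forced.

Section II reviews earlier proofs. Sections III and IV give the setting and the algorithm. Section V contains the proof and compares it with the earlier ones. Section VI gives the examples, and Section VII concludes.

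## II. Related Work

The proof techniques relevant here come from fixed feature spaces, while the setting comes from work on growing ones.

### A. Learning From Fixed Feature Space

The closest earlier results are those of Dekel, Long, and Singer [2]. They introduced absolute norms as shared losses, the notion of remoteness, and both step rules used below. For a fixed set of tasks with one instance per round, both bounds are theirs. Their analysis telescopes a squared distance, as does that of the passive–aggressive algorithms [3].

The shortest route we know from standard tools is to regard IIF as online subgradient descent and run Zinkevich's argument [4], [5], which telescopes the same distance. Meunier and Hendrickx [6, Lemma 3.3] recently stated that argument as an exact identity, whose remainder contains the square from which we start. Perceptron proofs in Novikoff's style telescope the learner's squared length instead, and bring in the comparator by the Cauchy–Schwarz inequality [7].

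The closest earlier method is that of Streeter and McMahan [8, Section 3 and Appendix A]. They express the reward of one-dimensional gradient descent through the square of the gradient sum. They then recover the usual regret bound by estimating the comparator's reward and maximizing a quadratic. We use the same expansion, but place the comparator inside the square, which removes both later steps. Expanding the square of a sum to limit how negative its cross terms can be is also the standard geometric proof of the Plotkin bound [9].

### B. Learning From Dynamic Feature Space

Zhang et al. [10] studied trapezoidal streams whose instances arrive singly, using passive–aggressive updates. Gu et al. [1] treated blocks by viewing each feature group as a task in the sense of [2]. We take their algorithm as given and use none of their lemmas.

## III. Preliminaries

Round $t\in\{1,\dots,T\}$ delivers $n_t\ge1$ instances with labels $y_t^i\in\{-1,+1\}$. Instance $i$ consists of $t$ feature groups $\mathbf x^i_{t,1},\dots,\mathbf x^i_{t,t}$. A feature map $\phi$ sends group $j$ into a real Hilbert space $\mathbb F_j$, and $\|\phi(\mathbf x^i_{t,j})\|_2\le R$ for some $R>0$. Put

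$$
\mathbf z_{t,j}=\frac1{n_t}\sum_{i=1}^{n_t}y_t^i\,\phi(\mathbf x^i_{t,j}),\qquad\text{so that}\qquad \|\mathbf z_{t,j}\|_2\le R. \tag{1}
$$

The average hinge loss of [1, Eq. (3)] takes the positive part after averaging. The losses of the learner $\mathbf w_{t,j}$ and of a comparator $\tilde{\mathbf w}_j$ are therefore

$$
\ell_{t,j}=\big[1-\langle\mathbf w_{t,j},\mathbf z_{t,j}\rangle\big]_+,\qquad
\tilde\ell_{t,j}=\big[1-\langle\tilde{\mathbf w}_j,\mathbf z_{t,j}\rangle\big]_+, \tag{2}
$$

where $[a]_+=\max\{a,0\}$. They form vectors $\boldsymbol\ell_t,\tilde{\boldsymbol\ell}_t\in\mathbb R^t$.

Each $\mathbb R^t$ carries an absolute norm $\|\cdot\|$, meaning a norm that depends only on the absolute values of the coordinates. Its dual is $\|\boldsymbol\tau\|^*=\max_{\|\mathbf v\|\le1}\boldsymbol\tau\cdot\mathbf v$. As in [1, Section IV-A], $\rho$ is the remoteness of the dual norm: the least number such that $\|\boldsymbol\tau\|_2\le\rho\|\boldsymbol\tau\|^*$ for all $t\le T$ and $\boldsymbol\tau\in\mathbb R^t$. For general norms, we use the textbook duality formula [11, Ch. 5]

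$$
\max_{\|\boldsymbol\tau\|^*\le c}\boldsymbol\tau\cdot\mathbf v=c\,\|\mathbf v\|\qquad(c\ge0,\ \mathbf v\in\mathbb R^t). \tag{3}
$$

## IV. The IIF Approach

### A. Update Strategy

Classifier $j$ starts at zero and receives the update $\tau_{t,j}\mathbf z_{t,j}$ in each round $t\ge j$ [1, Eq. (4)]. Thus

$$
\mathbf w_{t,j}=\sum_{s=j}^{t-1}\tau_{s,j}\mathbf z_{s,j}. \tag{4}
$$

Given a radius $c_t\ge0$, the step vector $\boldsymbol\tau_t$ maximizes $\boldsymbol\tau\cdot\boldsymbol\ell_t$ subject to $\|\boldsymbol\tau\|^*\le c_t$. The basic rule [1, Eq. (13)] uses a constant radius $C$. As in [1], the maximizer is chosen nonnegative, with $\tau_{t,j}=0$ whenever $\ell_{t,j}=0$. Such a choice exists because the dual ball is convex and invariant under coordinate sign changes. By (3) and the definition of $\rho$,

$$
\boldsymbol\tau_t\cdot\boldsymbol\ell_t=c_t\|\boldsymbol\ell_t\|,\qquad
\boldsymbol\tau_t\cdot\tilde{\boldsymbol\ell}_t\le c_t\|\tilde{\boldsymbol\ell}_t\|,\qquad
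\|\boldsymbol\tau_t\|_2\le\rho c_t. \tag{5}
$$

For the Euclidean norm, which is the one adopted in [1], we have $\rho=1$ and $\tau_{t,j}=c_t\ell_{t,j}/\|\boldsymbol\ell_t\|_2$. The denominator is nonzero since $\ell_{t,t}=1$. In this case, (5) needs only the Cauchy–Schwarz inequality.

### B. Budget Strategy

To save memory, [1] also allows support vectors to be discarded. The analysis in [1] concerns the exact update (4), and so does ours. Section VI-D shows that the bound can fail when terms are discarded.

## V. Theoretical Analysis

We prove the bound for a constant radius first and then the bound for a clipped radius. Both hold for every stream as in Section III and all comparators $\tilde{\mathbf w}_j\in\mathbb F_j$.

*Theorem 1 ([1, Theorem 1]):* Let $c_t=C>0$ for all $t$. For the Euclidean norm, this is the rule $\tau_{t,j}=C\ell_{t,j}/\|\boldsymbol\ell_t\|_2$. Then

$$
\sum_{t=1}^T\|\boldsymbol\ell_t\|\le\frac1{2C}\sum_{j=1}^T\|\tilde{\mathbf w}_j\|_2^2+\sum_{t=1}^T\|\tilde{\boldsymbol\ell}_t\|+\frac{TR^2C\rho^2}{2}. \tag{6}
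$$

*Proof:* For any radii $c_t$,

$$
\begin{aligned}
0&\le\sum_{j=1}^T\Big\|-\tilde{\mathbf w}_j+\sum_{t=j}^T\tau_{t,j}\mathbf z_{t,j}\Big\|_2^2\\
&=\sum_{j=1}^T\|\tilde{\mathbf w}_j\|_2^2+\sum_{t=1}^T\sum_{j=1}^t\Big(\tau_{t,j}^2\|\mathbf z_{t,j}\|_2^2+2\tau_{t,j}\langle\mathbf w_{t,j}-\tilde{\mathbf w}_j,\mathbf z_{t,j}\rangle\Big)\\
&\le\sum_{j=1}^T\|\tilde{\mathbf w}_j\|_2^2+\sum_{t=1}^T\Big(R^2\|\boldsymbol\tau_t\|_2^2+2\boldsymbol\tau_t\cdot(\tilde{\boldsymbol\ell}_t-\boldsymbol\ell_t)\Big)\\
&\le\sum_{j=1}^T\|\tilde{\mathbf w}_j\|_2^2+\sum_{t=1}^Tc_t\Big(R^2\rho^2c_t+2\|\tilde{\boldsymbol\ell}_t\|-2\|\boldsymbol\ell_t\|\Big).
\end{aligned} \tag{7}
$$

The second line expands each square: the summands preceding $\tau_{t,j}\mathbf z_{t,j}$ add up to $\mathbf w_{t,j}-\tilde{\mathbf w}_j$ by (4). The third line uses (1) and (2): if $\tau_{t,j}>0$, then $\ell_{t,j}>0$, so $\langle\mathbf w_{t,j},\mathbf z_{t,j}\rangle=1-\ell_{t,j}$, while $\langle\tilde{\mathbf w}_j,\mathbf z_{t,j}\rangle\ge1-\tilde\ell_{t,j}$. The fourth line is (5). Set $c_t=C$ and divide by $2C$. ■

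The last term of (6) grows with $T$ even when the comparator has no loss. Clipping the radius removes it. The radius below is the one that produces the explicit steps in [1, Eq. (35)].

*Theorem 2 ([1, Theorem 2], corrected):* Let $C>0$ and $c_t=\min\{C,\|\boldsymbol\ell_t\|/(R^2\rho^2)\}$. Then

$$
\frac1{R^2\rho^2}\sum_{t:\,\|\boldsymbol\ell_t\|\le R^2C\rho^2}\|\boldsymbol\ell_t\|^2
+C\sum_{t:\,\|\boldsymbol\ell_t\|>R^2C\rho^2}\|\boldsymbol\ell_t\|
\le2C\sum_{t=1}^T\|\tilde{\boldsymbol\ell}_t\|+\sum_{j=1}^T\|\tilde{\mathbf w}_j\|_2^2. \tag{8}
$$

*Proof:* The left side is $\sum_tc_t\|\boldsymbol\ell_t\|$. In the last line of (7), use $R^2\rho^2c_t\le\|\boldsymbol\ell_t\|$ and $c_t\|\tilde{\boldsymbol\ell}_t\|\le C\|\tilde{\boldsymbol\ell}_t\|$. ■

In [1, Eq. (36)], the terms of the second sum are printed squared. The argument there, ending in [1, Eq. (42)], gives the first power, and Section VI-B refutes the squared version.

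*Remark (comparison with earlier proofs):* When applied to IIF, each route in Table I needs the elementary estimates in the last two lines of (7). The table lists what each needs in addition.

**TABLE I. Additional Steps in Each Proof**

| Route | Additional steps |
|---|---|
| Direct analysis [1], [2] | Introduce a potential difference, expand it, telescope it to obtain a lemma, and split into two cases for (8). |
| Subgradient descent [4], [5] | Stack the classifiers, identify the update as a subgradient step, prove a one-step distance identity, and telescope. |
| Reward formula [8] | Obtain the learner's reward from a square, estimate the comparator's reward separately, and maximize a quadratic. |
| This article | Expand one square per classifier. |

The simplification lies in the structure of the argument, and we claim no new inequality. Summing the one-step identities of the usual proof also gives the equality in (7). Our point is that this equality can be written down at once. The saving is large relative to [1] and more modest relative to the already short arguments of [4] and [8].

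## VI. Examples

The proofs above do not depend on this section. Every example has $n_t=1$ and $R=1$, and uses the linear kernel and the Euclidean norm unless stated otherwise.

### A. Sharpness of Theorem 1

We adapt the familiar orthogonal-gradient instance (see, e.g., [6]). Let $0<C\le1$ and $\mathbf z_{t,j}=\mathbf e_t$, the $t$th basis vector of $\mathbb R^T$. Then $\mathbf w_{t,j}\perp\mathbf z_{t,j}$, so $\ell_{t,j}=1$ and $\tau_{t,j}=C/\sqrt t$. Choose $\tilde{\mathbf w}_j=\sum_{t=j}^T(C/\sqrt t)\mathbf e_t$. This gives

$$
\sum_{j=1}^T\|\tilde{\mathbf w}_j\|_2^2=TC^2,\qquad\|\boldsymbol\ell_t\|_2=\sqrt t,\qquad\|\tilde{\boldsymbol\ell}_t\|_2=\sqrt t-C.
$$

Both sides of (6) equal $\sum_t\sqrt t$. Hence all the inequalities in (7) can be equalities simultaneously, for every $T$.

### B. The Exponent in Theorem 2

Use the same stream with $T=7$, $C=1/2$, and zero comparators. Then $\|\boldsymbol\ell_t\|_2=\|\tilde{\boldsymbol\ell}_t\|_2=\sqrt t>C$ in every round. The squared version of (8) would assert that $14\le\sum_{t=1}^7\sqrt t$, but this sum is less than $13.5$.

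### C. The Choice of Norm

The printed statement of [1, Theorem 1] displays the Euclidean step, allows an absolute norm, and calls $\rho$ the remoteness of that norm. For the Euclidean norm, this is exactly our Theorem 1. For other norms, $\rho$ and the step must be understood as in [1, Section IV-A], as we have done.

First, $\rho$ must refer to the dual norm. Take $T=C=1$, $\mathbf z_{1,1}=\tilde{\mathbf w}_1=1$, and the norm $2|\cdot|$, whose own remoteness is $1/2$. With $\rho=1/2$, (6) would read $2\le5/8$.

Second, the step must match the norm. Take $T=3$, $C=1/4$, scalar features equal to $1$, and labels $+1,+1,-1$. Euclidean steps give

$$
\boldsymbol\ell_1=(1),\qquad\boldsymbol\ell_2=(3/4,\,1),\qquad\boldsymbol\ell_3=(7/5,\,6/5,\,1).
$$

For the maximum norm, $\rho=1$, and (6) with zero comparators would read $17/5\le27/8$, which is false.

### D. The Effect of a Budget

Suppose each classifier retains at most $B$ terms of (4), and let $C=1/(2B)$. In every group and round, present the same point $\mathbf x$ with label $+1$ and $\|\phi(\mathbf x)\|_2=1$, as holds for a Gaussian kernel. Since $\tau_{t,j}\le C$, every loss is at least $1/2$. The cumulative loss is thus at least $\frac12\sum_t\sqrt t\ge T^{3/2}/3$. The comparators $\tilde{\mathbf w}_j=\phi(\mathbf x)$ have zero loss, so the right side of (6) is linear in $T$. The bound therefore fails for large $T$.

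## VII. Conclusion

Both cumulative loss bounds for IIF follow from squaring the sum of each classifier's updates with the negated comparator included as the first term. The argument keeps the original constants, which are sharp for the main bound. It relies on every update being retained, and a guarantee for the budgeted algorithm would need an extra term that accounts for the discarded updates.
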